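\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Gd}{\mathcal{G}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bt}{\boldsymbol{\theta}}
\allowdisplaybreaks

\begin{document}

\title{Age-Aware Partial Gradient Updates Over the Air Converge Without an Error Floor\\ at a Tight Logarithmic Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In over-the-air federated learning, only $k$ of the $d$ gradient entries can be sent in a round. The AgeTop-$k$ strategy of Du, Zhu, Li and Yang sends the $k$ oldest among the $r$ entries with the largest stored magnitudes. Its existing non-convex guarantee has an error floor that no learning rate removes. We prove that the floor disappears, for all $k\le r<d$, if the stored vector starts with no zero entry and the learning rate decays suitably. The cause is thermal noise, which turns the strategy into randomized coordinate descent on a logarithmic time scale. After $T$ rounds the expected squared gradient norm of the output is at most $(2+o(1))L\Delta_\eta/\ln T$, where $L$ is the smoothness constant and $\Delta_\eta$ tends to the initial loss gap as the learning rate is scaled down. A convex example shows that the order $1/\ln T$ is optimal for this strategy, and that the constant $2$ is optimal up to the factor $1+1/(d-r)$. For a stored vector that starts at zero, we determine the exact worst-case floor, which corrects the earlier bound.
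\end{abstract}

\section{Introduction}

Federated learning (FL) trains a shared model from data that remain with the clients, and its cost is often dominated by the uplink. Over-the-air (OTA) computation lowers this cost by letting the channel add the clients' analog signals \cite{amiri,sery}. Each gradient entry then occupies one orthogonal waveform. Since waveforms are scarce, the clients must agree on a small set of entries to send.

Several rules for choosing entries have been studied. Top-$k$ keeps the largest ones \cite{stich}. The rule rTop-$k$ samples at random from the $r$ largest \cite{barnes}, and rAge-$k$ replaces the sampling by a choice based on age \cite{mortaheb}. Du, Zhu, Li and Yang \cite{du} introduced AgeTop-$k$ for OTA-FL, in which the server applies the magnitude and age stages to a stored vector of the most recently received values. For a smooth loss $f$ with initial gap $\Delta$ and a constant learning rate $\eta$, their main theorem states that
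\begin{equation}\label{eq:old}
\frac1T\sum_{t<T}\E\|\nabla f(\bt^t)\|^2\le\frac{2\Delta}{\eta\mu_hT}+\Phi_0+O(\eta).
\end{equation}
In the notation of Sections~\ref{sec:model} and~\ref{sec:conv}, the floor is
\begin{align*}
\Phi_0&=2(G^2+\sigma_g^2)\Big(1-\gamma+\frac{\sigma_h^2}{N\mu_h^2}\Big),\\
\gamma&=\frac{k}{k+(r-k)\beta+d-r}.
\end{align*}
Whenever $k\le d/2$, this floor is at least the trivial bound $G^2$.

Later work leaves open whether AgeTop-$k$ converges. Elshazly and Arafa \cite{elshazly} analyze it for strongly convex losses and a multi-antenna server, and their bound again contains a compression error proportional to $1-\gamma$. Zhu et al.\ \cite{zhu} study a different rule, FAIR-$k$. Their staleness analysis assumes that the top set exchanges a fixed number of uniformly random entries in every round. Floor-free $O(T^{-1/2})$ bounds are known for other OTA protocols, such as that of \cite{wen}. They do not cover AgeTop-$k$, where an entry with a small stored value is ineligible however old it becomes.

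In this paper we derive the exchange process of AgeTop-$k$ from the channel model. The candidate set changes only when a received value is among the $d-r$ smallest ever seen. Thermal noise produces about $(d-r)\ln T$ such events in $T$ rounds, and each of them readmits an almost uniformly random entry. For independent samples, logarithmic counts and Poisson descriptions of this kind are classical in the theory of records \cite{arnold,yao}. Here the samples depend on the training trajectory, and we handle this dependence by a change of variables. We also use the ODE method of stochastic approximation \cite{benaim}, the descent argument for randomized coordinate descent \cite{nesterov}, and a randomly chosen output iterate as in \cite{ghadimi}.

Our results are as follows.
\begin{itemize}
\item With a nonzero initial stored vector and a decaying learning rate, the left side of \eqref{eq:old} tends to zero. An iterate that the server can select attains the rate $O(1/\ln T)$ with an explicit leading constant. The selection rule is unchanged, and the magnitude-ratio assumption of \cite{du} is not needed.
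\item We prove a matching lower bound for every $k\le r<d$. Its order holds for all iterates simultaneously, already for convex losses and identical clients.
\item With the zero initialization of \cite{du}, we find the smallest floor for which a bound of the form \eqref{eq:old} holds. It can be smaller or larger than $\Phi_0$. In particular, \eqref{eq:old} is not valid for all parameters.
\end{itemize}

\section{System Model and Algorithm Design}\label{sec:model}

We use the model of \cite{du}. An edge server and $N$ clients minimize
\[
f(\bt)=\frac1N\sum_{n=1}^Nf_n(\bt),\qquad\bt\in\R^d,
\]
where $f_n$ is the loss of client $n$ and $f^*=\inf f$. For an index set $A$, let $P_A$ be the coordinate projection onto $A$ and let $\nabla_Af=P_A\nabla f$. Fix $1\le k\le r\le d$ and put $m=d-r$.

\subsection{Age-Aware Partial Gradient Update}

The server stores a vector $\bs b^t\in\R^d$, with $\bs b^0$ deterministic. In the first stage it forms the \emph{candidate set} $A_t$ of the $r$ entries with the largest $|b_j^t|$. The other $m$ entries form the set $F_t$ and are called \emph{parked}. In the second stage it selects the set $S_t$ of the $k$ candidates that have waited longest since their last selection.

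Ties are not specified in \cite{du}. We resolve ties in magnitude in favor of the smaller index, and ties in age in first-in first-out order. That is, the indices stand in a queue, and the first $k$ candidates are selected and moved to the back in the same order. While the candidate set is constant, each candidate is therefore selected exactly $k$ times in any $r$ consecutive rounds, and at least once in any $\lceil r/k\rceil$ consecutive rounds.

\subsection{Model Training Over the Air}

Let $\hat{\bs S}^t\in\{0,1\}^{k\times d}$ extract the entries in $S_t$. The server receives
\begin{equation}\label{eq:channel}
\bs y^t=\frac1N\sum_{n=1}^Nh_n^t\hat{\bs S}^t\nabla f_n(\bt^t)+\bs\xi^t .
\end{equation}
The fading gains $h_n^t$ are i.i.d.\ with mean $\mu_h>0$ and variance $\sigma_h^2$. The noise vectors $\bs\xi^t\sim\mathcal N(0,\sigma_z^2I_k)$ are independent of each other and of the gains, and $\sigma_z>0$. We call the entries of $\bs y^t$ \emph{readings}. The model update is
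\[
\bt^{t+1}=\bt^t-\eta_t\hat{\bs y}^t,\qquad\hat{\bs y}^t=(\hat{\bs S}^t)^\top\bs y^t .
\]
The server sets $b_j^{t+1}=\hat y_j^t$ for $j\in S_t$ and keeps the other stored values.

\section{Convergence Analysis}\label{sec:conv}

We first fix the output of the algorithm and list the assumptions.

\begin{definition}
Round $t$ is an \emph{exchange} if $A_{t+1}\ne A_t$, and $\X$ is the set of exchanges. Let $s_T=\lceil\exp((\ln T)^{1/3})\rceil$. The output $\hat\bt_T$ is $\bt^t$ with $t$ uniform in $\X\cap[s_T,T)$, or $\bt^0$ if this set is empty.
\end{definition}

The server observes the exchanges, so it can produce $\hat\bt_T$ without further communication.

\begin{assumption}\label{as:smooth}
$\nabla f$ is $L$-Lipschitz and $f(\bt^0)-f^*\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:bound}
$\frac1N\sum_n\|\nabla f_n(\bt)\|^2\le G^2$ for all $\bt$.
\end{assumption}
\begin{assumption}\label{as:local}
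Each $\nabla f_n$ is $L'$-Lipschitz, for some finite $L'\ge L$.
\end{assumption}

The constants $L,\Delta,G$ are positive. Assumptions~\ref{as:smooth} and~\ref{as:bound} are those of \cite{du}, with $L$-smoothness taken in its usual sense of a Lipschitz gradient. Assumption~\ref{as:local} appears in the first arXiv version of \cite{du} but not in the revised one. The value of $L'$ affects only our lower-order terms. Assumption~\ref{as:bound} gives $\|\nabla f\|\le G$, and it bounds the conditional second moment of $\|\hat{\bs y}^t\|$ by
\[
V=(\mu_h^2+\sigma_h^2/N)G^2+k\sigma_z^2 .
\]
For any $\eta>0$ and $a\in(1/2,1)$, set
\begin{equation}\label{eq:steps}
\eta_t=\frac{\eta}{(t+1)^a},\qquad\Delta_\eta=\Delta+\frac{LV}2\sum_{t\ge0}\eta_t^2 .
\end{equation}
Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $d,r,k,N,L,L',G,\Delta,\eta,a,\bs b^0$ and the channel. They do not depend on the time or otherwise on the losses.

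Our main result removes the floor.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:local} hold, let $r<d$, and let $\bs b^0$ have no zero entry. With the learning rate \eqref{eq:steps}, AgeTop-$k$ satisfies
\begin{equation}\label{eq:cesaro}
\lim_{T\to\infty}\frac1T\sum_{t<T}\E\|\nabla f(\bt^t)\|^2=0,
\end{equation}
and, for all $T\ge2$,
\begin{equation}\label{eq:rate}
\E\|\nabla f(\hat\bt_T)\|^2\le\frac{2L\Delta_\eta}{\ln T}+\frac C{(\ln T)^{4/3}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{app:upper}.
\end{IEEEproof}

\begin{remark}
Any $\bs b^0$ with nonzero entries suffices, however small they are. The case $r=k$ is Top-$k$ applied to the stored vector. Since $\Delta_\eta=\Delta+O(\eta^2)$, the leading term of \eqref{eq:rate} approaches $2L\Delta/\ln T$ for small $\eta$. This limit does not involve the dimension, the compression ratio, the heterogeneity or the channel. These do enter $C$, which we have not optimized and which can be very large.
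\end{remark}

The next theorem shows that this rate cannot be improved.

\begin{theorem}\label{thm:lower}
Fix the parameters of Theorem~\ref{thm:upper}, $\delta\in(0,1)$ and $B>0$. For all large $T$, each of the following holds for some convex losses $f_1=\dots=f_N$ that satisfy Assumptions~\ref{as:smooth}--\ref{as:local}.

(a) With the learning rate \eqref{eq:steps},
\begin{equation}\label{eq:lowout}
\E\|\nabla f(\hat\bt_T)\|^2\ge(1-\delta)\frac m{m+1}\cdot\frac{2L\Delta}{\ln T},
\end{equation}
and with probability at least $1-\delta$,
\begin{equation}\label{eq:lowall}
\min_{t\le T}\|\nabla f(\bt^t)\|^2\ge(1-\delta)\frac md\cdot\frac{L\Delta}{\ln T}.
\end{equation}

(b) For any deterministic $\eta_t\ge0$ with $\sum_{t<T}\eta_t^2\le B$, we have $\min_{t\le T}\|\nabla f(\bt^t)\|^2\ge c_B/(\ln T)^2$ with probability at least $1/2$. Here $c_B>0$ does not depend on $T$ or on the schedule.
\end{theorem}
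\begin{IEEEproof}
See Section~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}
The worst-case rate is thus $\Theta(1/\ln T)$, and by \eqref{eq:lowall} no other choice of output iterate improves its order. By \eqref{eq:lowout}, no constant below $2$ can hold in \eqref{eq:rate} for all dimensions and all $\eta$. Part (b) rules out a polynomial rate for the usual choice $\eta_t\propto T^{-1/2}$ as well.
\end{remark}

Finally we treat $\bs b^0=\bs0$, under the two remaining assumptions of \cite{du}.

\begin{assumption}\label{as:ratio}
For all $\bt$, $\frac1N\sum_n\|\nabla f_n(\bt)-\nabla f(\bt)\|^2\le\sigma_g^2$. For all $n$ and $t$, the largest magnitude in $\nabla f_n(\bt^t)$ is at most $\beta\ge1$ times the $r$-th largest.
\end{assumption}

\begin{theorem}\label{thm:zero}
Let Assumptions~\ref{as:smooth}, \ref{as:bound} and~\ref{as:ratio} hold, with $\bs b^0=\bs0$ and $\eta_t=\eta$. If $r\le d/2$, put $\Phi=G^2$ and $\kappa=0$. Otherwise put
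\[
\kappa=\frac{m\beta^2}{r-m},\qquad\Phi=\min\Big\{\kappa\sigma_g^2,\frac{\kappa G^2}{1+\kappa}\Big\}.
\]
For $T\ge p:=\lceil r/k\rceil$, the left side of \eqref{eq:old} is at most
\begin{equation}\label{eq:zero}
\Phi+(1+\kappa)\Big(\frac{2p\Delta}{\eta\mu_hT}+\frac{2p\eta LV}{\mu_h}+p^3\eta^2L^2V\Big).
\end{equation}
If $r<d$, $N$ is even and $2L\Delta\ge G^2$, there are convex losses satisfying Assumptions~\ref{as:smooth}--\ref{as:ratio} for which $\|\nabla f(\bt^t)\|^2=\Phi$ for all $t$, whatever the learning rates.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{app:zero}.
\end{IEEEproof}

\begin{remark}
The condition on $\bs b^0$ in Theorem~\ref{thm:upper} therefore cannot be dropped. For $r=d$, the strategy is round-robin and \eqref{eq:zero} gives the familiar rate $O(T^{-1/2})$. Parking even one entry makes the worst-case rate logarithmic.
\end{remark}

\section{Numerical Examples}

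We evaluate the bounds at two parameter choices.

The experiments of \cite{du} use $r=0.3d$ and $k=0.2d$. Here $\gamma\le0.2$, so $\Phi_0\ge1.6G^2$. The exact worst-case floor is $G^2$ for the zero initialization, and it is zero in the setting of Theorem~\ref{thm:upper}. For $d\ge10^4$, the best leading constant in \eqref{eq:rate} that is valid for all $\eta$ lies between $1.999$ and $2$.

Next take $d=10$, $r=k=9$, $\beta^2=8$, $\sigma_g^2=G^2/2$ and $N=20$, with unit-mean Rayleigh fading, so that $\sigma_h^2=4/\pi-1$. Then $\Phi_0<0.35G^2$, whereas Theorem~\ref{thm:zero} gives an instance with $\|\nabla f(\bt^t)\|^2=G^2/2$ in every round. Hence \eqref{eq:old} fails for small $\eta$ and large $T$. Its proof treats the selection as a $\gamma$-approximate compressor of each current local gradient, although the selection is computed from stored values.

\section{Conclusion}

We showed that thermal noise makes AgeTop-$k$ converge on smooth non-convex losses once the stored vector is initialized away from zero and the learning rate decays. The worst-case rate is $\Theta(1/\ln T)$, with a leading constant determined up to the factor $1+1/(d-r)$ for small learning rates. For the zero initialization we obtained the exact floor. These worst-case results do not contradict the gains over short horizons that were observed in \cite{du}.

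\section{Appendix}

Let $\Hs_t$ be the $\sigma$-field generated by the gains and readings of the rounds before $t$. Until Section~\ref{app:zero}, we assume that $m\ge1$ and that $\bs b^0$ has no zero entry. We discard the null event that a reading is zero or has the same magnitude as another reading or an entry of $\bs b^0$.

\subsection{The Exchange Process}

Parked values are never overwritten. By induction, $F_t$ therefore holds the $m$ smallest magnitudes among the entries of $\bs b^0$ and all readings before round $t$. The threshold
\[
\tau_t=\max_{j\in F_t}|b_j^t|
\]
is thus nonincreasing, and $t\in\X$ exactly when some reading of round $t$ has magnitude below $\tau_t$. We call the exchange \emph{simple} if there is only one such reading. Let $J_t$ be the highest-ranked parked entry. Every exchange satisfies
\begin{equation}\label{eq:contain}
A_{t+1}\supseteq\{J_t\}\cup(A_t\setminus S_t).
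\end{equation}

\begin{lemma}\label{lem:thr}
The following hold for all learning rates, with constants that do not depend on them.

(i) Given $\Hs_t$ and the gains $\bs h^t$, the probability that at least one reading of round $t$ has magnitude below $x$ is at most $Cx$. For at least two readings it is at most $Cx^2$.

(ii) Given $\Hs_t$, the variable $\min_j|y_j^t|$ has density $\lambda_t+O(x)$ at $x\ge0$, where $c\le\lambda_t\le C$. Moreover, $\PP(t\in\X\mid\Hs_t)\ge c\tau_t$.

(iii) For $t\ge1$, $\E\tau_t^2\le Ct^{-2}$ and $\PP(\min_j|b_j^t|\le x)\le Ctx$.
\end{lemma}
\begin{IEEEproof}
Let $\varphi$ be the $\mathcal N(0,\sigma_z^2)$ density, which is bounded and Lipschitz. Given $\Hs_t$ and $\bs h^t$, the readings are independent Gaussians with some means $\zeta_j$. This gives (i). The conditional density of their smallest magnitude is
\[
\sum_j\big(\varphi(x-\zeta_j)+\varphi(x+\zeta_j)\big)\prod_{i\ne j}\PP(|y_i^t|>x\mid\Hs_t,\bs h^t),
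\]
which equals $2\sum_j\varphi(\zeta_j)+O(x)$. Since $\E[\zeta_j^2\mid\Hs_t]\le V$, Jensen's inequality gives $\E[\varphi(\zeta_j)\mid\Hs_t]\ge\varphi(\sqrt V)$. This proves the density claim. It follows that $\PP(\min_j|y_j^t|<x\mid\Hs_t)\ge cx$ for small $x$, and by monotonicity for all $x\le\tau_0$ after decreasing $c$.

Split the first $t$ rounds into $m$ blocks of at least $\lfloor t/m\rfloor$ rounds. If $\tau_t>x$, some block has no reading of magnitude below $x$. Hence $\PP(\tau_t>x)\le me^{-cx\lfloor t/m\rfloor}$ for $x\le\tau_0$. Integration, together with $\tau_t\le\tau_0$, gives the moment bound. The last claim follows from (i) if $x<\min_j|b_j^0|$, and holds for large $C$ otherwise.
\end{IEEEproof}

In particular $\tau_t\to0$, so $\X$ is infinite almost surely. Let $1\le t<t'$, and let $\mathcal E$ be an event determined by $\Hs_t$ and $\bs h^t$. Lemma~\ref{lem:thr}, the Cauchy--Schwarz inequality and $\tau_{t'}\le\tau_t$ give
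\begin{align}
\PP(t\in\X,\ \mathcal E)&\le Ct^{-1}\PP(\mathcal E)^{1/2},\label{eq:one}\\
\PP(t,t'\in\X)+\PP(t\in\X\text{ is not simple})&\le Ct^{-2}.\label{eq:two}
\end{align}

For the next lemma put $\ell=\ln T$ and $s=s_T$. Label the entries of $F_s$ by $1,\dots,m$. In a simple exchange, the newly parked entry inherits the label of the released one. The symbols $O_P$ and $o_P$ denote orders in probability as $T\to\infty$, uniformly in the losses.

\begin{lemma}\label{lem:clock}
Let $K=|\X\cap[s,T)|$. Then
\begin{equation}\label{eq:count}
\PP(|K-m\ell|>\ell^{2/3})\le Ce^{-c\ell^{1/3}}.
\end{equation}
On an extended probability space there are labels $j_1,j_2,\dots$ and an index $n_0=O_P(1)$ with two properties. With probability $1-o(1)$, the $i$-th exchange from round $s$ on releases label $j_i$ for all $i\le2m\ell$. Given $\Hs_s$, $n_0$ and $j_1,\dots,j_{n_0}$, the later labels are i.i.d.\ uniform.
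\end{lemma}
\begin{IEEEproof}
By \eqref{eq:two} and Lemma~\ref{lem:thr}(iii), the following holds outside an event of probability $Cs^{-1/2}$. All exchanges from round $s$ on are simple, $\tau_s\le s^{-1/2}$, and for $t\in\{s,T\}$ all parked magnitudes lie in $[1/(st),s/t]$.

Let $t_1<t_2<\cdots$ be these exchanges and $U_i=\min_j|y_j^{t_i}|/\tau_{t_i}$. Given $\Hs_t$ and $t_i=t$, Lemma~\ref{lem:thr}(ii) shows that $U_i$ has density $1+O(\tau_s)$ on $(0,1)$. We can therefore couple the variables $\ln(1/U_i)$, one at a time, with i.i.d.\ unit exponentials $E_i$ that are independent of $\Hs_s$. The two sequences agree for $i\le2m\ell$ except with probability $C\ell s^{-1/2}$.

Give each label the level $\ln(1/|b_j^t|)$ of its entry. A simple exchange releases the label with the lowest level and raises that level by $\ln(1/U_i)$. At $t\in\{s,T\}$ the levels sum to $m\ln t+O(\ln s)$. Hence
\[
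\sum_{i\le K}\ln(1/U_i)=m\ell+O(\ell^{1/3}).
\]
For each $n\le2m\ell$, the Chernoff bound gives $\PP(|\sum_{i\le n}E_i-n|>\ell^{2/3}/2)\le2e^{-c\ell^{1/3}}$. Apply it at $n=\lceil m\ell-\ell^{2/3}\rceil$ and $n=\lfloor m\ell+\ell^{2/3}\rfloor$. Since the partial sums increase, \eqref{eq:count} follows.

Define $j_i$ by running the level process from time $s$ with the increments $E_i$. Its law is unchanged if each label draws from its own sequence of exponentials. Each label then visits its initial level and the points of an independent unit Poisson process above it, and all these points are consumed in increasing order. Let $n_0$ count the points up to and including the highest initial level. Above that level, the labels of the merged process are i.i.d.\ uniform and independent of the earlier points. By Lemma~\ref{lem:thr}(iii) all initial levels are $\ln s+O_P(1)$, so $n_0=O_P(1)$.
\end{IEEEproof}

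Uniform labels alone do not yield descent, because the gradient could be correlated with the label about to be released. The next lemma bounds this correlation.

\begin{lemma}\label{lem:sym}
In the setting of Theorem~\ref{thm:upper}, for $t\ge1$,
\begin{multline*}
\E\big[\I_{t\in\X}\|\nabla_{F_t}f(\bt^t)\|^2\big]\\
\le m\,\E\big[\I_{t\in\X}|\partial_{J_t}f(\bt^t)|^2\big]+Ct^{-33/32}.
\end{multline*}
\end{lemma}
\begin{IEEEproof}
We may take $t$ large. An outcome $\omega=(\bs h^u,\bs y^u)_{u\le t}$ determines the sets, the iterates and, through \eqref{eq:channel}, the noise vectors up to round $t$. With respect to the product of the fading law and Lebesgue measure, its density is
\[
\pi(\omega)\propto\exp\Big(-\sum_{u\le t}\frac{\|\bs\xi^u(\omega)\|^2}{2\sigma_z^2}\Big).
\]

Let $\Omega_0$ be the event that all $m$ values parked at time $t$ are readings from rounds $u\ge\sqrt t$. Call these readings \emph{special}. Fix $i\le m$, and let $J_{t,i}$ be the entry holding the $i$-th smallest in magnitude. For $\omega\in\Omega_0$, obtain $\omega'$ by interchanging the values of the $i$-th and $m$-th smallest special readings. All gains and other readings stay fixed. This map is an involution of $\Omega_0$. It permutes coordinates on each of finitely many measurable pieces, so it preserves the reference measure.

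The sets $F_u$ and $S_u$ are the same under $\omega$ and $\omega'$ for $u\le t$. Indeed, suppose that the selections agree before round $u$. Under both outcomes, $F_u$ consists of the entries with a special reading before round $u$, completed by those with the smallest remaining values. So $F_u$ agrees, and since the queues agree, so does $S_u$. The threshold $\tau_t$ and the event $\{t\in\X\}$ are also unchanged, while
\begin{equation}\label{eq:swap}
J_t(\omega')=J_{t,i}(\omega).
\end{equation}

Put $\bar h_u=(\frac1N\sum_n(h_n^u)^2)^{1/2}$. Let $\Omega_1\subseteq\Omega_0$ be the event that, in addition,
\[
\tau_t\le t^{-15/16},\quad\sum_{u\le t}\bar h_u\le t^{17/16},\quad\max_{u\le t}\|\bs\xi^u\|\le t^{1/16}.
\]
On $\Omega_1$, two readings change by at most $2\tau_t$ each, in rounds with $\eta_u\le\eta t^{-1/4}$. Every iterate up to time $t$ thus changes by at most $Ct^{-19/16}$. By \eqref{eq:channel} and Assumption~\ref{as:local},
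\[
\sum_{u\le t}\|\bs\xi^u(\omega')-\bs\xi^u(\omega)\|\le4\tau_t+\frac{C\sum_u\bar h_u}{t^{19/16}}\le Ct^{-1/8}.
\]
Consequently $\pi(\omega)\le(1+Ct^{-1/16})\pi(\omega')$ on $\Omega_1$. Now change variables from $\omega$ to $\omega'$. Using \eqref{eq:swap}, the bound on the change of $\bt^t$, and the fact that $\nabla f$ is bounded and Lipschitz, we get
\begin{multline*}
\E\big[\I_{t\in\X}\I_{\Omega_1}|\partial_{J_{t,i}}f(\bt^t)|^2\big]\\
\le\E\big[\I_{t\in\X}|\partial_{J_t}f(\bt^t)|^2\big]+Ct^{-1/16}\PP(t\in\X).
\end{multline*}

It remains to bound $\PP(t\in\X,\Omega_1^c)$. The event $\Omega_0$ holds if $\tau_t\le t^{-3/4}<\min_j|b_j^{\lceil\sqrt t\rceil}|$, so $\PP(\Omega_0^c)\le Ct^{-1/4}$ by Lemma~\ref{lem:thr}(iii). By Markov's inequality, the conditions on $\tau_t$ and $\bar h_u$ fail with probability at most $Ct^{-1/16}$. These three events are determined by $\Hs_t$ and $\bs h^t$, so \eqref{eq:one} applies to them. The condition on the Gaussian noise fails with probability at most $Ct^{-2}$. Hence $\PP(t\in\X,\Omega_1^c)\le Ct^{-33/32}$. Summing over $i$ and using $\PP(t\in\X)\le C/t$ completes the proof.
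\end{IEEEproof}

\subsection{The Dynamics Between Exchanges}

The errors $\bs e^t=\hat{\bs y}^t-\mu_h\nabla_{S_t}f(\bt^t)$ are martingale differences with $\E\|\bs e^t\|^2\le V$. Smoothness gives
\begin{multline}\label{eq:descent}
f(\bt^{t+1})\le f(\bt^t)-\mu_h\eta_t\|\nabla_{S_t}f(\bt^t)\|^2\\
-\eta_t\langle\nabla f(\bt^t),\bs e^t\rangle+\tfrac L2\eta_t^2\|\hat{\bs y}^t\|^2.
\end{multline}
Thus $f(\bt^t)-f^*+\frac{LV}2\sum_{u\ge t}\eta_u^2$ is a nonnegative supermartingale. Summing \eqref{eq:descent}, and using Doob's inequality for the second bound, we obtain for the learning rate \eqref{eq:steps} and $n\ge1$
\begin{align}
\mu_h\sum_t\eta_t\E\|\nabla_{S_t}f(\bt^t)\|^2&\le\Delta_\eta,\label{eq:energy}\\
\E\sup_{t\ge n}f(\bt^t)-f^*&\le\Delta_\eta+Cn^{-c}.\label{eq:sup}
\end{align}
Put $\alpha=(1+a)/2$, so that $a<\alpha<1$.

\begin{lemma}\label{lem:ode}
There are increasing events $\Gd_n$ with $\PP(\Gd_n^c)\le Cn^{-c}$ on which the following hold for all $t\ge n$.

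(i) If $t\in\X$, it is simple and $(t,t+t^\alpha]$ contains no exchange.

(ii) $f(\bt^u)\le f(\bt^t)+Ct^{-c}$ for all $u\ge t$.

(iii) Suppose that $A_t=\dots=A_{u-1}=A$. Let $\bs x(\cdot)$ solve $\dot{\bs x}=-\nabla_Af(\bs x)$ with $\bs x(0)=\bt^t$, and define the flow time $v_u=\frac{\mu_hk}r\sum_{i=t}^{u-1}\eta_i$. Then $\|\bt^u-\bs x(v_u)\|\le Ct^{-c}e^{Cv_u}$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:two}, (i) fails with probability at most $C\sum_{t\ge n}t^{\alpha-2}\le Cn^{-c}$. Next consider the sums over $t\le i<u$ of
\[
\eta_i\bs e^i,\qquad\eta_i\langle\nabla f(\bt^i),\bs e^i\rangle,\qquad\eta_i^2\|\hat{\bs y}^i\|^2.
\]
Put $\nu=2a-1$. For fixed $t$, the inequalities of Doob and Markov bound their norms by $t^{-\nu/4}$ for all $u$, except with probability $Ct^{-\nu/2}$. Take a union bound over $t=n,2n,4n,\dots$. Except with probability $Cn^{-c}$, all three sums are then $O(t^{-\nu/4})$ for all $u\ge t\ge n$. With \eqref{eq:descent}, this gives (ii).

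For (iii), write $\bs x_i=\bs x(v_i)$. Then $\bs x_{i+1}=\bs x_i-\frac{\mu_hk}r\eta_i\nabla_Af(\bs x_i)+O(\eta_i^2)$, and so
\begin{align*}
\bt^u-\bs x_u={}&-\mu_h\sum_{i=t}^{u-1}\eta_iP_{S_i}\big(\nabla f(\bt^i)-\nabla f(\bs x_i)\big)\\
&-\mu_h\sum_{i=t}^{u-1}\big(P_{S_i}-\tfrac krP_A\big)\eta_i\nabla f(\bs x_i)+O(t^{-c}).
\end{align*}
The partial sums of $P_{S_i}-\frac krP_A$ vanish every $r$ rounds, so they are bounded. The sequence $\eta_i\nabla f(\bs x_i)$ has size and total variation $O(t^{-a}+t^{-\nu})$. Summation by parts shows that the second sum is $O(t^{-c})$, and the discrete Gronwall inequality gives (iii). Finally, fix the constants and let $\Gd_n$ be the event that (i)--(iii) hold for all $t\ge n$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first show that, for every $n\ge1$,
\begin{equation}\label{eq:main}
\E\sum_{t\in\X,\,t\ge n}\|\nabla f(\bt^t)\|^2\le2mL\Delta_\eta+Cn^{-c}.
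\end{equation}

Let $t<t'$ be consecutive exchanges, with $t\ge1$, and put $A=A_{t+1}$. We claim that on $\Gd_t$,
\begin{equation}\label{eq:epoch}
f(\bt^{t'})\le f(\bt^t)-\frac{\|\nabla_Af(\bt^t)\|^2}{2L}+Ct^{-c}.
\end{equation}
For bounded $t$ this follows from Lemma~\ref{lem:ode}(ii) by enlarging $C$, so let $t$ be large. Start the flow at $\bt^{t+1}$. Its speed is $\|\nabla_Af(\bs x(v))\|$, so by smoothness this norm is at least $e^{-Lv}$ times its initial value. Integrating its square gives
\[
f(\bt^{t+1})-f(\bs x(v))\ge\frac{1-e^{-2Lv}}{2L}\|\nabla_Af(\bt^{t+1})\|^2.
\]
Let $u$ be the first round at which the flow time reaches $c_1\ln t$. Then $u-t=O(t^a\ln t)$, so $u\le t'$ by Lemma~\ref{lem:ode}(i). If $c_1$ is a small enough constant, (iii) gives $\|\bt^u-\bs x(v_u)\|\le Ct^{-c}$ with a smaller $c$. Part (ii) gives $f(\bt^{t'})\le f(\bt^u)+Ct^{-c}$. Part (iii) for a single round gives $\|\bt^{t+1}-\bt^t\|\le Ct^{-c}$. Since $f$ and $\|\nabla_Af\|^2$ are Lipschitz, \eqref{eq:epoch} follows.

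The exchanges $t\ge n$ for which $\Gd_t$ holds form a tail of $\X$, so \eqref{eq:epoch} telescopes over them. By \eqref{eq:one}, the errors have expected sum at most $C\sum_{t\ge n}t^{-1-c}\le Cn^{-c}$. To bound the other exchanges, note that $\E|\X\cap[t,2t)|^2\le C$ by \eqref{eq:one} and \eqref{eq:two}. The expected number of exchanges $t\ge n$ for which $\Gd_t$ fails is therefore at most $C\sum_{j\ge0}\PP(\Gd_{2^jn}^c)^{1/2}\le Cn^{-c}$. With \eqref{eq:sup}, we obtain
\begin{equation}\label{eq:new}
\E\sum_{t\in\X,\,t\ge n}\|\nabla_{A_{t+1}}f(\bt^t)\|^2\le2L\Delta_\eta+Cn^{-c}.
\end{equation}

For the selected entries, use $\PP(t\in\X\mid\Hs_t)\le C\tau_t\le C(t^{-\alpha}+t^\alpha\tau_t^2)$. By \eqref{eq:energy} and Lemma~\ref{lem:thr}(iii),
\begin{equation}\label{eq:sel}
\E\sum_{t\in\X,\,t\ge n}\|\nabla_{S_t}f(\bt^t)\|^2\le Cn^{a-\alpha}+Cn^{\alpha-1}.
\end{equation}
Now split $\|\nabla f(\bt^t)\|^2$ over $F_t$, $A_t\setminus S_t$ and $S_t$, and apply Lemma~\ref{lem:sym} to the first part. At an exchange, \eqref{eq:contain} gives
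\[
m|\partial_{J_t}f|^2+\|\nabla_{A_t\setminus S_t}f\|^2\le m\|\nabla_{A_{t+1}}f\|^2.
\]
Thus \eqref{eq:new} and \eqref{eq:sel} imply \eqref{eq:main}.

For large $T$, \eqref{eq:main} with $n=s_T$ and \eqref{eq:count} give
\[
\E\|\nabla f(\hat\bt_T)\|^2\le\frac{2mL\Delta_\eta+Cs_T^{-c}}{m\ell-\ell^{2/3}}+Ce^{-c\ell^{1/3}}.
\]
This proves \eqref{eq:rate}, since bounded $T$ is covered by enlarging $C$.

By \eqref{eq:main} and Lemma~\ref{lem:thr}(ii), $R_n=\E\sum_{t\ge n}\tau_t\|\nabla f(\bt^t)\|^2$ is finite, and hence tends to zero. Fix $x>0$. If $\tau_T>x/T$, then $1/T\le\tau_t/x$ for all $t\le T$. The opposite event has probability at most $Cx$ by Lemma~\ref{lem:thr}(iii). Therefore
\[
\frac1T\sum_{t<T}\E\|\nabla f(\bt^t)\|^2\le\frac{nG^2}T+\frac{R_n}x+Cx.
\]
Letting $T\to\infty$, then $n\to\infty$, then $x\to0$ proves \eqref{eq:cesaro}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

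The loss is a long diagonal valley with a small slope. Take $\bt^0=\bs0$ without loss of generality. Write $\bar\theta$ for the mean of the entries of $\bt$, and $\Pi\bt=\bt-\bar\theta\bs1$. With $R=G/(2L)$, let $q(\bs v)=\frac L2\|\bs v\|^2$ for $\|\bs v\|\le R$ and $q(\bs v)=LR\|\bs v\|-\frac L2R^2$ otherwise.

For small $\varepsilon>0$ put $D=\Delta/\varepsilon-\varepsilon/(2Ld)$. Let $\psi$ be the $C^1$ function that equals $\Delta-\varepsilon x$ for $x\le D$, then has second derivative $Ld$ until its slope vanishes, and is zero afterwards. Every client has the loss
\[
f(\bt)=q(\Pi\bt)+\psi(\bar\theta).
\]
The two terms act on orthogonal subspaces. Hence $f$ is convex and $L$-smooth, with $f(\bs0)=\Delta$, $f^*=0$ and $\|\nabla f\|^2\le G^2/4+\varepsilon^2/d\le G^2$. Moreover,
\begin{equation}\label{eq:slope}
\|\nabla f(\bt)\|^2\ge\varepsilon^2/d\quad\text{whenever }\bar\theta\le D.
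\end{equation}

\emph{Step 1: a crude bound, and part (b).}
Let $Z=\max_{t\le T}\|\Pi\bt^t\|$. We have $\|\Pi\bt\|\le R/2+f(\bt)/(LR)$. The maximal inequality for the supermartingale following \eqref{eq:descent} therefore gives $Z=O_P(1)$. This is uniform in $\varepsilon$ and over schedules with $\sum_{t<T}\eta_t^2$ bounded. Between exchanges some parked coordinate stays fixed, so $\bar\theta$ moves by at most $2Z$. By \eqref{eq:one}, for $2\le n\le T$,
\begin{equation}\label{eq:crude}
\max_{t\le n}|\bar\theta^t|\le2Z\big(1+|\X\cap[0,n)|\big)=O_P(\ln n).
\end{equation}
If $\varepsilon$ is a small enough multiple of $1/\ln T$, then with probability at least $1/2$ we have $\bar\theta^t\le D$ for all $t\le T$. Now \eqref{eq:slope} proves (b).

For (a), let $\ell=\ln T$ and $s=s_T$, and choose
\[
\varepsilon^2=(1-\delta/2)\,mL\Delta/\ell .
\]
Then $D$ has order $\sqrt\ell$. Below, ``w.h.p.'' means with probability $1-o(1)$.

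\emph{Step 2: reduction to a linear recursion.}
On $Q=\{\|\Pi\bt\|\le R,\ \bar\theta\le D\}$, the loss equals $\tilde f(\bt)=\frac L2\|\Pi\bt\|^2+\Delta-\varepsilon\bar\theta$. With the parked coordinates fixed, $\tilde f$ is $(Lm/d)$-strongly convex in the others. At its minimizer $\bs x$ on this slice, all candidates have the common value $z=\bar x+\varepsilon/(Ld)$.

Let $\bs w\in\R^m$ list, by label, the numbers $-\partial_j\tilde f(\bs x)=L(z-x_j)$ for the parked $j$. The entries of $\nabla\tilde f$ always sum to $-\varepsilon$, so those of $\bs w$ sum to $\varepsilon$. Thus $z$ exceeds the mean of the parked coordinates by $\varepsilon/(mL)$. Also $\|\Pi\bs x\|\le\|\bs w\|/L$. If label $j$ is released and a coordinate of value $z$ is parked, the new minimizer has
\begin{equation}\label{eq:chain}
z'=z+\frac{w_j}{mL},\qquad\bs w'=\bs w-w_j\bs\delta_j+\frac{w_j}m\bs1,
\end{equation}
where $\bs\delta_j$ is the $j$-th unit vector. The map $\bs w\mapsto\bs w'$ is linear and does not increase $\|\cdot\|_1$.

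Let $s'=\lceil\exp((\ln s)^{1/3})\rceil$ and $\rho=(s')^{-c}$. This $\rho$ is smaller than every fixed power of $1/\ell$ for large $T$. We work on $\Gd_{s'}$. By \eqref{eq:rate} and \eqref{eq:count} with horizon $s$, w.h.p.\ there is an exchange $t_0\in[s',s)$ with $\|\nabla f(\bt^{t_0})\|=o_P(1)$. Since $\|\nabla f(\bt)\|\ge L\min\{\|\Pi\bt\|,R\}$, also $\|\Pi\bt^{t_0}\|=o_P(1)$.

For consecutive exchanges $t<t'$ with $t\ge t_0$, the iterates $\bt^{t+1},\dots,\bt^{t'+1}$ lie in one slice. Call them an \emph{epoch}, and attach to it the triple $(\bs x,z,\bs w)$ of that slice. Put $R'=\min\{R/2,1\}$. The epoch is \emph{regular} if
\[
\|\bs w\|\le LR/2,\quad z\le D-1,\quad\|\bt^{t+1}-\bs x\|\le R'/2.
\]
In that case the ball of radius $R'$ about $\bs x$ lies in $Q$. Within this ball, the flow on the slice contracts the distance to $\bs x$ at rate $Lm/d$.

Apply Lemma~\ref{lem:ode}(iii) on successive stretches of flow time between $1$ and $2$, with a possibly shorter last stretch. Each full stretch multiplies the distance to $\bs x$ by at most $e^{-Lm/d}$ and adds $O(\rho)$. The epoch lasts a flow time of at least $ct^{\alpha-a}$. Hence a regular epoch stays in $Q$, and both $\bt^{t'}$ and $\bt^{t'+1}$ equal $\bs x+O(\rho)$. The next epoch then satisfies \eqref{eq:chain} up to $O(\rho)$. By strong convexity, it starts within $O(\|\bs w\|+\rho)$ of its own minimizer.

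In the first epoch, both $\|\bs w\|$ and the initial distance are $o_P(1)$. There are $O_P(\ell)$ exchanges before $T$. By induction, w.h.p.\ the epochs that start by time $T$ are regular until $z$ first exceeds $D-1$, and up to that point both quantities stay $o_P(1)$ uniformly. In particular, $z$ is within $o_P(1)$ of the mean of the epoch's first iterate. By \eqref{eq:crude}, $z=O_P(\ell^{1/3})$ in all epochs that start by time $s$, so these are regular w.h.p.

\emph{Step 3: the iterates stay in the valley.}
Let $(z_0,\bs w_0)$ belong to the slice determined by $\bt^s$ and $F_s$. This pair is $\Hs_s$-measurable, with $z_0=o_P(\sqrt\ell)$ and $W:=\|\bs w_0\|_1=o_P(1)$. Define $(z_i,\bs w_i)$ by the exact recursion \eqref{eq:chain} with the labels $j_i$ of Lemma~\ref{lem:clock}. While the epochs are regular and $i\le2m\ell$, the true values differ from these by $O(\ell^2\rho)$ w.h.p.

Let $u_i$ be entry $j_i$ of $\bs w_{i-1}$. Then $|u_i|\le W$. Condition on $\Hs_s$, $n_0$ and $j_1,\dots,j_{n_0}$. For $i>n_0$, the mean of $u_i$ given the earlier labels is $\varepsilon/m$. Kolmogorov's maximal inequality for martingales yields
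\begin{equation}\label{eq:lln}
\max_{n\le2m\ell}\Big|\sum_{i\le n}u_i-\frac{n\varepsilon}m\Big|=o_P(\sqrt\ell).
\end{equation}
Since $K=(1+o_P(1))m\ell$, it follows that
\[
\max_{i\le K}z_i\le\frac{\ell\varepsilon}{mL}+o_P(\sqrt\ell)=\big(1-\tfrac\delta2+o_P(1)\big)D.
\]
So w.h.p.\ all epochs that start by time $T$ are regular. Together with \eqref{eq:crude} for $n=s$, this gives $\bar\theta^t\le D$ for all $t\le T$. Now \eqref{eq:slope} proves \eqref{eq:lowall}.

\emph{Step 4: the gradient at the exchanges.}
Squaring \eqref{eq:chain} gives
\begin{equation}\label{eq:square}
\|\bs w_i\|^2=\|\bs w_{i-1}\|^2-\frac{m+1}mu_i^2+\frac{2\varepsilon}mu_i.
\end{equation}
Sum this over $i\le K$. By \eqref{eq:lln} and $\|\bs w_i\|\le W$,
\[
\sum_{i\le K}u_i^2=\frac{2\ell\varepsilon^2}{m+1}+o_P(1).
\]
Under the conditioning of Step 3, the terms $mu_i^2-\|\bs w_{i-1}\|^2$ with $n_0<i\le2m\ell$ are martingale differences. Their total variance is at most $m^2W^2$ times the expected sum of these $u_i^2$. By \eqref{eq:square}, that expected sum is at most $4\ell\varepsilon^2+W^2=O_P(1)$. The maximal inequality therefore gives
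\[
\sum_{i\le K}\|\bs w_{i-1}\|^2=\frac{2m\ell\varepsilon^2}{m+1}+o_P(1).
\]
By Step 2, w.h.p.\ the gradient norm at the $i$-th exchange in $[s,T)$ is $\|\bs w_{i-1}\|+O(\ell^2\rho)$ for all $i\le K$. The average of $\|\nabla f(\bt^t)\|^2$ over these exchanges is thus $(1+o_P(1))\,2\varepsilon^2/(m+1)$. This average is nonnegative, so its expectation is at least $(1-o(1))\,2\varepsilon^2/(m+1)$. This proves \eqref{eq:lowout}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:zero}}\label{app:zero}

Let $A=\{1,\dots,r\}$ and let $F$ be its complement. The entries in $F$ have stored value zero and lose every tie, so $A_t=A$ for all $t$. Any $p$ consecutive selections cover $A$. Hence
\begin{multline*}
\|\nabla_Af(\bt^t)\|^2\le2\sum_{i<p}\|\nabla_{S_{t+i}}f(\bt^{t+i})\|^2\\
+2L^2\sum_{i<p}\|\bt^{t+i}-\bt^t\|^2.
\end{multline*}
We have $\E\|\bt^{t+i}-\bt^t\|^2\le i^2\eta^2V$. Summing \eqref{eq:descent} over $T+p-1\le2T$ rounds gives $\mu_h\eta\sum_t\E\|\nabla_{S_t}f(\bt^t)\|^2\le\Delta+L\eta^2VT$. Thus $\frac1T\sum_{t<T}\E\|\nabla_Af(\bt^t)\|^2$ is at most the last factor in \eqref{eq:zero}.

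If $r\le d/2$, then \eqref{eq:zero} follows from $\|\nabla f\|\le G$. If $r=d$, it has just been proved. Otherwise, let $\bs g_n=\nabla f_n(\bt^t)$. At least $r$ of its entries have magnitude at least $\|\bs g_n\|_\infty/\beta$, and at least $r-m$ of those lie in $A$. Therefore $\|P_F\bs g_n\|^2\le\kappa\|P_A\bs g_n\|^2$, which also gives $\|P_F\bs g_n\|^2\le\frac\kappa{1+\kappa}\|\bs g_n\|^2$. Average over $n$ and use $\frac1N\sum_n\|P_A\bs g_n\|^2\le\|\nabla_Af(\bt^t)\|^2+\sigma_g^2$. This gives
\[
\|\nabla_Ff(\bt^t)\|^2\le\Phi+\kappa\|\nabla_Af(\bt^t)\|^2,
\]
and \eqref{eq:zero} follows.

For sharpness, take $\bt^0=\bs0$. Let $\chi$ be the $C^1$ function with slope $-\sqrt\Phi$ on $(-\infty,0]$, second derivative $L$ on $(0,\sqrt\Phi/L)$, and value zero afterwards. Put $f(\bt)=\chi(m^{-1/2}\sum_{j\in F}\theta_j)$. It is convex and $L$-smooth, and its initial gap is $\Phi/(2L)\le\Delta$.

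Let $\bs v$ have the value $\sqrt{\Phi/m}/\beta$ on $\max\{r-m,0\}$ entries of $A$, and zero elsewhere. Give half of the clients the loss $f+\langle\bs v,\cdot\rangle$ and the others $f-\langle\bs v,\cdot\rangle$. If $r\le d/2$, then $\bs v=\bs0$. Otherwise $\|\bs v\|^2=\Phi/\kappa\le\sigma_g^2$. In both cases $\Phi+\|\bs v\|^2\le G^2$, so the gradient and heterogeneity bounds hold. The coordinates in $F$ never move. At every iterate, the magnitude ratio is therefore at most $\beta$ and $\|\nabla f(\bt^t)\|^2=\Phi$.\hfill$\blacksquare$

\end{document}
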